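# Sharp Leak-Rate Thresholds for Adaptive Dynamic Average Consensus of Brownian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the robust adaptive signum estimator of George, Yi and Yang tracks the average of Brownian reference signals over a connected undirected network. The estimator forgets initialization errors at a leak rate $\gamma$, and each edge gain grows at $a$ times the disagreement on that edge. For independent Brownian references of equal variance, we prove that the error tends to zero almost surely if and only if $\gamma^2<ah$, where $h$ is the sparsest-cut ratio of the network. It does so for Brownian references of every covariance, started from a common value, if and only if $\gamma^2<a\lambda_2$, where $\lambda_2$ is the algebraic connectivity. Below these thresholds the error is at most $t^{-1/2+o(1)}$. At and above each threshold it is almost surely unbounded, for the independent references and for one explicit covariance respectively. Both thresholds persist under a Zeno-free event trigger whose tolerance decays at a sufficiently fast polynomial rate.

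## I. Introduction

Suppose that each of $n$ agents measures a signal $\phi_i(t)$ and must follow the average $\bar\phi(t)=\frac1n\sum_i\phi_i(t)$ by talking only to its neighbors. This is the dynamic average consensus problem, a basic step in sensor fusion and distributed optimization [2].

Linear estimators generally leave a residual error [2]. Signum coupling removes it when the references have bounded derivatives [3], and later designs also remove the need for a special initialization [1], [4]. The estimator of George, Yi and Yang [1] does this with a leak $-\gamma z$, which erases the effect of a network disruption at rate $\gamma$. Its edge gains adapt, and it is exact for every $\gamma>0$ provided that the differences $\phi_i-\phi_j$ and their derivatives are bounded. Subsequent work includes high-order estimators [5] and triggers that need no global information [6]. These still assume differentiable references that obey a uniform bound.

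The standard model of a drifting quantity, Brownian motion, is neither bounded nor differentiable. It also puts the two mechanisms of [1] in competition. The leak pulls each estimate toward its own wandering reference, while the adaptive law raises the gains in response to the jitter of those same references. We ask how fast the estimator may forget and still be exact. To our knowledge this question has not been studied. The answer is as follows.

- For independent Brownian references of equal variance, tracking is exact if and only if $\gamma^2<ah$ (Theorems 1 and 2). The variance plays no role.
- Tracking is exact for every covariance, with a common initial value, if and only if $\gamma^2<a\lambda_2$ (Theorems 1 and 3). Thus the gap between sparsest cut and spectral gap is exactly the gap between independent and worst-case signals.
- Both statements survive event-triggered communication with tolerance $(1+t)^{-\beta}$, $\beta>3/2$. Convergence needs only $\beta>1/2$ (Theorem 4).

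Several of our tools are borrowed. Cuts and level sets have been used for signum coupling with fixed gains in [7], and related subset conditions appear in [8]. Lemma 1 is the monotonicity of saddle-point flows [9]. Comparison with Bessel processes is familiar from collision problems for Brownian particles [10], and our correction terms follow the perturbed Lyapunov function method [11].

## II. Preliminaries

### Notation

We write $|\cdot|$ for the Euclidean norm or for cardinality, $u^+=\max(u,0)$, and $(\cdot)^\dagger$ for the pseudoinverse. The set-valued signum has $\mathrm{Sgn}(0)=[-1,1]$. The matrix $M=I-\frac1n\mathbf 1\mathbf 1^T$ projects onto $\mathbf 1^\perp$. Positive constants $c,C$ may change from line to line and never depend on time.

For an Itô process $Y$, let $\mathcal DY$ be its drift and $\mathcal QY$ the rate of its quadratic variation. We also apply Itô's formula to functions with a locally Lipschitz gradient. By mollification, the second-order term then obeys any continuous bound that the Hessian obeys almost everywhere.

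### Network Model

The graph has node set $\mathcal V$, edge set $\mathcal E$, and arbitrarily oriented incidence vectors $b_e$. Its Laplacian $L=\sum_eb_eb_e^T$ has second smallest eigenvalue $\lambda_2$.

A *cut* is a nonempty proper subset $S\subset\mathcal V$. Its edge boundary is $\partial S$, and $m_S=M\mathbf 1_S$. The sparsest-cut ratio is

$$h=\min_S\frac{|\partial S|}{|m_S|^2}=\min_S\frac{n|\partial S|}{|S||S^c|}\ \ge\ \lambda_2 .\tag{1}$$

Put $g_S(\zeta)=(\min_{i\in S}\zeta_i-\max_{j\notin S}\zeta_j)^+$. Decomposing $\zeta\in\mathbf 1^\perp$ into level sets gives

$$\zeta=\sum_Sg_S(\zeta)m_S,\qquad |b_e^T\zeta|=\sum_{S:\,e\in\partial S}g_S(\zeta).\tag{2}$$

## III. Problem Formulation

The estimator acts on each coordinate separately, so we take scalar references. Let $\psi=M\phi$.

**Assumption 1.** The graph is fixed, undirected and connected, and $n\ge2$.

**Assumption 2.** The vector $\phi$ is a driftless Brownian motion with constant covariance and deterministic initial value. The covariance $\Sigma$ of $\psi(1)$ is nonzero, and $\psi(0)\in\operatorname{range}\Sigma$.

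The last condition holds if the references start from a common value or if $\Sigma$ has rank $n-1$. Independent references of equal variance give $\Sigma=\varsigma^2M$.

A cut is *noisy* if $\Sigma m_S\ne0$. Noisy cuts exist, and $m_S^T\psi\equiv0$ for all other cuts.

## IV. Robust Dynamic Average Consensus with Brownian References

### A. Robust Algorithm

With one gain per undirected edge, the estimator of [1] is

$$\dot z=-\gamma z-\sum_e\kappa_es_eb_e,\quad x=z+\phi,\quad s_e\in\mathrm{Sgn}(b_e^Tx),\quad\dot\kappa_e=a|b_e^Tx|.\tag{3}$$

In [1], $\kappa_e=2\mu_{i,j}$ and $a=2$. We allow any $a,\gamma>0$ and any deterministic $z(0)$ and $\kappa_e(0)\ge0$. For each continuous $\phi$ this inclusion has a global solution, since it is upper semicontinuous with compact convex values and linear growth [12].

The error $\tilde x=x-\bar\phi\mathbf 1$ differs from $\xi=Mx$ by $\frac1n\mathbf 1\mathbf 1^Tz$, which decays as $e^{-\gamma t}$. It therefore suffices to study

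$$d\xi=-(\gamma\xi+q)\,dt+d\psi,\qquad q=\sum_e\kappa_es_eb_e-\gamma\psi.\tag{4}$$

Write $\kappa(\partial S)=\sum_{e\in\partial S}\kappa_e$. Define the *slack* $w_S$ of a cut and a function $H$ on $\mathbf 1^\perp$ by

$$w_S=\kappa(\partial S)-\gamma m_S^T\psi,\qquad H(\zeta)=\sum_e\kappa_e|b_e^T\zeta|-\gamma\psi^T\zeta=\sum_Sg_S(\zeta)w_S.$$

Then

$$q^T\zeta\le H(\zeta),\qquad q^T\xi=H(\xi),\qquad q^Tm_S=w_S\ \text{ if }g_S(\xi)>0,\tag{5}$$

$$d|\xi|^2=\big(\operatorname{tr}\Sigma-2H(\xi)-2\gamma|\xi|^2\big)dt+2\xi^Td\psi.\tag{6}$$

**Remark 1.** The following heuristic explains the threshold and is not used in the proofs. If $w_S$ is much smaller than the other slacks, the two sides of $S$ move as rigid blocks. Their gap is a reflected Brownian motion with mean $m_S^T\Sigma m_S/(2w_S|m_S|^2)$. Inserting this mean in the adaptive law makes $w_S$ a multiple of a Bessel process of dimension

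$$1+\frac{a|\partial S|}{\gamma^2|m_S|^2}.$$

Such a process tends to infinity exactly when its dimension exceeds two [13]. A proof must also handle many slacks becoming small together, and this is where $\lambda_2$ enters.

### B. Basic Estimates

Given signals $\varepsilon(t)\in\mathbb R^n$ and $f(t)\in\mathbf 1^\perp$, a *perturbed solution* $(\xi',\kappa')$ obeys (4) with an extra drift $f$, with

$$s_e'\in\mathrm{Sgn}\big(b_e^T(\xi'-\varepsilon)\big),\qquad\dot\kappa'_e=a|b_e^T(\xi'-\varepsilon)|.$$

**Lemma 1.** *For a solution and a perturbed solution, $\Delta^2=|\xi-\xi'|^2+|\kappa-\kappa'|^2/a$ satisfies*

$$\tfrac{d}{dt}\Delta^2\le C|\varepsilon|(|\kappa|+|\kappa'|)+2|f||\xi-\xi'|.$$

**Proof.** Put $y_e=b_e^T\xi$ and $y'_e=b_e^T(\xi'-\varepsilon)$. Apart from terms in $\varepsilon$ and $f$, which are bounded as stated, half the derivative equals

$$-\gamma|\xi-\xi'|^2+\sum_e\big[\kappa_e(s_ey'_e-|y'_e|)+\kappa'_e(s'_ey_e-|y_e|)\big]\le0.\qquad\blacksquare$$

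Hence solutions are unique, and solutions with different initial states stay a bounded distance apart. A change of reference in (3) can be absorbed into $\varepsilon$. The solution therefore depends continuously on the past of $\phi$ and is adapted.

**Lemma 2.** *Consider a perturbed solution, with primes omitted.*

*(a) Suppose that on $[t_0,t_1]$ an absolutely continuous $\psi^\circ\in\mathbf 1^\perp$ satisfies $|\psi-\psi^\circ|+|\varepsilon|<\delta$ and $m_S^T(\dot\psi^\circ+f)\le w_S$ for all cuts. Then $|\xi(t)|\le C(e^{-\gamma(t-t_0)}|\xi(t_0)|+\delta)$ on that interval.*

*(b) Suppose that $|\varepsilon|=O(t^{-1/2})$, and that either $f=0$, or $f$ is bounded and all cuts are noisy. If almost surely*

$$w_S(t)\ge t^{1/2-o(1)}\quad\text{for every noisy }S,\tag{7}$$

*then almost surely $|\xi(t)|\le t^{-1/2+o(1)}$.*

**Proof.** (a) Let $\zeta=\xi-\psi+\psi^\circ$ and

$$\Phi=\max_{S\subseteq\mathcal V}\big(\mathbf 1_S^T\zeta-\delta|S||S^c|\big)\ge0.$$

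When $\Phi>0$, every maximizer $S$ is a cut. Removing or adding one node shows that $\zeta_i\ge\delta(n-2|S|+1)$ on $S$ and $\zeta_j\le\delta(n-2|S|-1)$ off $S$. Thus $g_S(\xi-\varepsilon)>0$ and $q^Tm_S=w_S$. It follows that

$$\mathbf 1_S^T\dot\zeta\le-\gamma\mathbf 1_S^T\xi\le-\gamma\Phi.$$

So $\Phi$ decays at rate $\gamma$. Finally, $|\zeta_i|\le\Phi+n\delta$.

(b) Fix $\alpha\in(0,1/2)$ and let $\psi^\circ$ interpolate $\psi$ linearly with mesh $T^{-2\alpha}$. By Gaussian tail bounds, with probability $1-O(1/T)$,

$$|\psi-\psi^\circ|\le T^{-\alpha}\log T,\qquad|\dot\psi^\circ|\le T^\alpha\log T\quad\text{on }[0,2T].\tag{8}$$

A cut that is not noisy has $m_S^T\dot\psi^\circ=0\le w_S$. By Borel–Cantelli, part (a) applies on $[T,2T]$ for all large dyadic $T$, with $\delta=2T^{-\alpha}\log T$. Iterating gives $|\xi(t)|=O(t^{-\alpha}\log t)$. ∎

**Lemma 3.** *Let $\psi^*(t)=\sup_{u\le t}|\psi(u)|$. For every $\gamma>0$ there is a deterministic $C$ such that, almost surely, $|\kappa(t)|\le C(\sqrt t+\psi^*(t))$ for all large $t$. In particular $|\kappa(t)|\le t^{1/2+o(1)}$.*

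**Proof.** By (6),

$$d\big(|\xi|^2+|\kappa|^2/a\big)=\big(\operatorname{tr}\Sigma+2\gamma\psi^T\xi-2\gamma|\xi|^2\big)dt+2\xi^Td\psi.$$

The martingale has quadratic variation at most $C\int|\xi|^2$, so $\int\xi^Td\psi-\gamma\int|\xi|^2$ is almost surely bounded above. Connectivity gives

$$\int_0^t|\xi|\le C|\kappa(t)|.\tag{9}$$

Hence $|\kappa|^2\le Ct+C\psi^*|\kappa|+O(1)$. ∎

### C. Convergence Result

**Theorem 1.** *Under Assumptions 1 and 2, suppose that either*

*(i) $\gamma^2<a\lambda_2$, or*

*(ii) $\Sigma=\varsigma^2M$ and $\gamma^2<ah$.*

*Then, from every initial state, almost surely (7) holds and*

$$|\tilde x(t)|\le t^{-1/2+o(1)},\qquad|\kappa(t)|=t^{1/2+o(1)}.$$

*The exponent $-1/2$ cannot be improved.*

**Proof.** It suffices to prove (7). The two estimates then follow from Lemmas 2 and 3 and the identity $w_S+w_{S^c}=2\kappa(\partial S)$. A better error exponent would contradict the growth of $\kappa$.

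By Lemma 1, the event (7) does not depend on the initial state. We take $\xi(0)=0$ and $\kappa_e(0)=K$, and show that its probability tends to one as $K\to\infty$.

Let $\tau$ be the first time that a noisy slack is at most $t^{1/4}$. For large $K$, all slacks are nonnegative on $[0,\tau]$. Put $J=[T,2T]\cap[0,\tau]$. An event indexed by $T$ is *rare* if its probability is at most $CT^{-c}$, uniformly in $K$. Throughout, $T$ is large.

*Step 1: two rare events.* By (6), $\mathbb E|\xi(t\wedge\tau)|^2\le t\operatorname{tr}\Sigma$, so $\{\tau\ge T,\ |\xi(T/2)|\ge T\}$ is rare. Apply Lemma 2(a) from time $T/2$, using (8) with exponent $1/5$. This shows that

$$\{|\xi|\ge T^{-1/6}\text{ somewhere on }J\}\text{ is rare}.\tag{10}$$

If $\tau\ge T$, monotonicity of the gains gives $w_S(T)\ge\gamma\max_{t\le T}m_S^T(\psi(t)-\psi(T))$. For noisy $S$, this maximum is distributed as $c\sqrt T$ times the modulus of a standard normal variable. So for each $\eta>0$,

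$$\{\tau\ge T,\ w_S(T)\le T^{1/2-\eta}\}\text{ is rare}.\tag{11}$$

*Step 2: an induction over families of constraints.* A *constraint* is a cut, with value $w_S$, or an edge, with value $\kappa_e$. For a family $\mathcal F$ of constraints, let $\ell_{\mathcal F}$ be the largest value of a member.

**Claim.** If $\mathcal F$ contains a noisy cut and $0<\alpha<1/4$, then the event $\mathcal B=\{\ell_{\mathcal F}\le T^{1/2-\alpha}\text{ somewhere on }J\}$ is rare.

We use downward induction on $|\mathcal F|$. For the family of all constraints the induction hypothesis is empty. With $0<\eta<\alpha/3$ to be chosen, set

$$R_0=T^{1/2-\alpha},\quad R_1=T^{1/2-3\eta},\quad R_2=T^{1/2-\eta},\quad\delta=T^{-1/2+2\eta}.$$

By (10) and the induction hypothesis, outside a rare event we have throughout $J$

$$|\xi|<T^{-1/6},\qquad\ell_{\mathcal F'}>R_2\quad\text{for all }\mathcal F'\supsetneq\mathcal F.\tag{12}$$

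The values are linear in $(\kappa,\psi)$. Suppose that (12) and $\ell_{\mathcal F}\le R_0$ hold at a time in $J$. Project $(\kappa,\psi)$ onto the subspace where all members of $\mathcal F$ vanish. This moves it by $O(R_0)$, so we obtain a point where the members vanish and all other constraints are positive.

If no such point exists, the claim follows. Otherwise fix one, depending only on $\mathcal F$, and let $H^0$ be the corresponding function $H$.

The function $H^0$ is nonnegative and sublinear. By (2), its zero set is the convex cone $N$ generated by $\{m_S:S\in\mathcal F\}$. For an edge $e\notin\mathcal F$, the form $b_e^T\zeta$ cannot take both signs on $N$, since $H^0$ would be negative at the sum of two such vectors. Orient these edges so that $b_e^T\zeta\ge0$ on $N$.

Let $P$ be the orthogonal projector onto $U=\operatorname{span}N$, and define

$$A=(aPLP)^\dagger,\qquad r=P\Big(\sum_{e\notin\mathcal F}\kappa_eb_e-\gamma\psi\Big),\qquad k=\sum_{e\in\mathcal F}\kappa_e.$$

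Then

$$H(\zeta)=r^T\zeta+\sum_{e\in\mathcal F}\kappa_e|b_e^T\zeta|\qquad(\zeta\in N).\tag{13}$$

Taking $\zeta=m_S$ for $S\in\mathcal F$ gives, on $J$, the bounds $|r|\le C_0\ell_{\mathcal F}$ and $\ell_{\mathcal F}\le C(|r|+k)$.

*Step 3: a spectral inequality.* Let $\lambda$ be the largest eigenvalue of $A^{1/2}\Sigma A^{1/2}$. We show that

$$d_0:=\operatorname{tr}(P\Sigma)+\gamma^2\operatorname{tr}(A\Sigma)>2\gamma^2\lambda.\tag{14}$$

Since $\operatorname{tr}(A\Sigma)\ge\lambda$, it suffices to prove $\operatorname{tr}(P\Sigma)>\gamma^2\lambda$. The trace is positive because $\mathcal F$ contains a noisy cut. In case (i), $A\preceq P/(a\lambda_2)$ gives $\lambda\le\operatorname{tr}(P\Sigma)/(a\lambda_2)$, as required.

For case (ii), let $S,S'\in\mathcal F$. Since $m_S+m_{S'}\in N$, its level set $S\cap S'$ is empty or belongs to $\mathcal F$. So $U+\mathbb R\mathbf 1$ is closed under entrywise products. Each $\zeta\in U$ therefore has at most $\dim U+1$ distinct entries, and at most $\dim U$ of the numbers $g_S=g_S(\zeta)$ are nonzero. By (1), (2) and Cauchy–Schwarz,

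$$|\zeta|^2\le\dim U\sum_Sg_S^2|m_S|^2\le\frac{\dim U}{h}\sum_Sg_S^2|\partial S|\le\frac{\dim U}{h}\,\zeta^TL\zeta.$$

Thus $\lambda\le\varsigma^2\dim U/(ah)=\operatorname{tr}(P\Sigma)/(ah)$, which proves (14).

*Step 4: a corrected squared distance.* Let $\Pi$ be the metric projection onto $N$. Choose $\nu$ such that $\nu+u\in N$ for all $u\in U$ with $|u|\le1$. Define

$$G(\zeta)=|\Pi(\zeta+\delta\nu)|^2,\qquad Y=r^TAr+G(\xi)-T^{-\eta/2}|\xi|^2.$$

Under (12), $Y=r^TAr+o(1)$. We estimate $Y$ at times in $J$ when (12) holds and

$$|r|\ge C_0R_0,\qquad k\le2|\mathcal E|R_0,\qquad Y\le R_1^2.$$

At such times $\ell_{\mathcal F}\le CR_1<R_2$, so every nonmember exceeds $R_2$. Split the sum (2) as $\xi=\xi_N+\xi_R$, according to whether $S\in\mathcal F$. Then $\xi_N\in N$ and

$$|\xi_R|\le CH(\xi)/R_2.\tag{15}$$

By (2), $|b_e^T\xi|=|b_e^T\xi_N|+|b_e^T\xi_R|$. In particular $a|b_e^T\xi_N|\le\dot k$ for $e\in\mathcal F$. With the chosen orientations, $\mathcal Dr=aPL\xi_N+O(|\xi_R|+\dot k)$. Hence

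$$\mathcal D(r^TAr)\ge2r^T\xi_N+\gamma^2\operatorname{tr}(A\Sigma)-C|r|(|\xi_R|+\dot k).\tag{16}$$

The function $G$ is convex, with gradient $2\Pi(\zeta+\delta\nu)$. Where $\operatorname{dist}(\zeta,N)<\delta$ it equals $|P\zeta+\delta\nu|^2$. Its Hessian is therefore at least $2(1-\operatorname{dist}(\zeta,N)/\delta)P$.

The vector $\pi=\Pi(\xi+\delta\nu)$ lies in $N$, within $|\xi_R|+C\delta$ of $\xi_N$. Using $q^T\pi\le H(\pi)$, (13) and $k\le C|r|$, we obtain

$$\mathcal DG(\xi)\ge-2r^T\xi_N+\operatorname{tr}(P\Sigma)-C|\xi_R|/\delta-C|r|(|\xi_R|+\delta+\dot k)-o(1).\tag{17}$$

The terms $2r^T\xi_N$ cancel between (16) and (17). Also $|r|\delta=o(1)$, and by (15) the terms in $\xi_R$ total at most $CT^{-\eta}H(\xi)$. By (6), the last term of $Y$ has drift at least $2T^{-\eta/2}H(\xi)-o(1)$, which absorbs them. The martingale part of $Y$ is $(-2\gamma Ar+o(1))^Td\psi$. Consequently

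$$\mathcal DY\ge d_0-o(1)-C|r|\dot k,\qquad\mathcal QY\le(4\gamma^2\lambda+o(1))Y.\tag{18}$$

*Step 5: proof of the claim.* By (14), choose $p>0$ with $d_0>2(1+p)\gamma^2\lambda$. Let $F$ be a positive nonincreasing $C^2$ function that equals $y^{-p}$ for $y\le1/2$ and is constant for $y\ge1$. Put

$$Z=F(Y/R_1^2)\exp(-C_1k/R_0).$$

We work on the event that $\tau\ge T$, $\ell_{\mathcal F}(T)>R_2$, $k(T)\le|\mathcal E|R_0$, and (12) holds at $T$. By (11) and the monotonicity of $k$, this event contains $\mathcal B$ up to a rare event. On it, $|r(T)|\ge cR_2$ and $Z(T)\le C$.

Let $\sigma$ be the first time after $T$ at which $|r|\le C_0R_0$, or $k\ge2|\mathcal E|R_0$, or (12) fails, or $J$ ends.

Since $|F'(y)|\le CF(y)/y$, a large constant $C_1$ absorbs the $\dot k$ term of (18). The remaining drift of $Z$ is nonpositive for $Y\le R_1^2/2$ by the choice of $p$, and for $Y\ge R_1^2$ because $F$ is constant there. In between it is at most $C/R_1^2$. The expectation of $Z(\sigma)$ on our event is thus at most $C(1+T/R_1^2)\le CT^{6\eta}$.

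If $\mathcal B$ occurs and (12) holds throughout $J$, then $|r(\sigma)|=C_0R_0$, so $Z(\sigma)\ge c(R_1/R_0)^{2p}$. By Markov's inequality this has probability at most $CT^{6\eta-2p(\alpha-3\eta)}$. Taking $\eta$ small proves the claim.

*Step 6: conclusion.* Apply the claim to single noisy cuts. It shows that $\{T\le\tau\le2T\}$ is rare, so $\mathbb P(T_0\le\tau<\infty)\le CT_0^{-c}$ uniformly in $K$. For fixed $T_0$, $\mathbb P(\tau\le T_0)\to0$ as $K\to\infty$, because $w_S\ge K-C\psi^*$. Thus $\mathbb P(\tau=\infty)\to1$. On $\{\tau=\infty\}$, the claim and Borel–Cantelli along dyadic $T$ give (7). ∎

### D. Divergence Result

The next two theorems show that neither condition in Theorem 1 can be relaxed, even to equality.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $\Sigma$ has rank $n-1$ and $\gamma^2\ge ah$. Then, from every initial state, $\limsup_{t\to\infty}|\tilde x(t)|=\infty$ almost surely.*

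**Proof.** Let $S$ attain $h$, and write $m=m_S$, $w=w_S$ and $\varsigma^2=m^T\Sigma m>0$.

Both $S$ and $S^c$ are connected. Indeed, if $S$ split into parts $S_1,S_2$ with no edge between them, then $m_{S_1}^Tm_{S_2}<0$ would give

$$|\partial S|\ge h(|m_{S_1}|^2+|m_{S_2}|^2)>h|m|^2.$$

The same argument applies to $S^c$. Hence every cut other than $S$ and $S^c$ has a boundary edge outside $\partial S$.

Fix $B\ge1$, and now let $\tau=\inf\{t:|\xi(t)|\ge B\}$. It suffices to show that $\tau<\infty$ almost surely. Constants may depend on $B$.

*Step 1: regular times.* Call $T=4^j$ *regular* if $\tau>T$, $|\psi(T)|\le\sqrt T$, $|\kappa(T)|\le C_0\sqrt T$, and all gains and slacks at $T$ are at least $c_0\sqrt T$.

Suppose that $\tau=\infty$, $T$ is large and $\psi^*(T)\le\sqrt T$. Lemma 3 gives $|\kappa(T)|\le C_0\sqrt T$. Itô's formula for $(b_e^T\xi)^2$, whose martingale part is almost surely $o(T)$, gives

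$$T\,b_e^T\Sigma b_e\le C\sqrt T\,\kappa_e(T)+o(T).$$

So $\kappa_e(T)\ge2c_0\sqrt T$ for a deterministic $c_0>0$. If moreover $\psi^*(T)\le c'\sqrt T$ for a small constant $c'$, then $T$ is regular.

Brownian scaling is ergodic, so this last condition holds for a set of $j$ of positive lower density. Thus $\sum_{4^j\text{ regular}}1/j=\infty$ almost surely on $\{\tau=\infty\}$.

We will prove that, at every large regular $T$,

$$\mathbb P(T<\tau\le4T\mid\text{past up to }T)\ge c/\log T.\tag{19}$$

These events are disjoint. Taking expectations and summing shows that the series above is almost surely finite. Hence $\mathbb P(\tau=\infty)=0$.

*Step 2: making one slack small.* Orient $\partial S$ so that $b_e^Tm=1$, and put

$$\psi^\sharp=\gamma^{-1}\sum_{e\in\partial S}\kappa_e(T)b_e.$$

Freeze the gains at time $T$ and move $\psi$ along the segment from $\psi(T)$ to $\psi^\sharp$. The frozen slack of $S$ decreases to zero. All other frozen slacks are at least $c_0\sqrt T$ at both ends, and hence along the segment. For a small $\rho>0$, cut the segment where the frozen slack of $S$ equals $2\rho\sqrt T$.

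Let $T_1=(1+\theta)T$ with $0<\theta\le1$. The segment has length $O(\sqrt T)$. By scaling and the Cameron–Martin theorem, with probability at least $c(\rho,\theta)>0$ the process $\psi$ follows it during $[T,T_1]$ so closely that every frozen slack is off by at most $\rho\sqrt T$.

True slacks are no smaller than frozen ones, so on this event $|\xi|\le CH(\xi)/(\rho\sqrt T)$. By (6) and Chebyshev's inequality, $\int_T^{T_1\wedge\tau}H(\xi)\le C\theta T$ except with probability $O(1/T)$. For small $\theta$, the gains therefore grow by at most $\rho\sqrt T$ in total.

So, with conditional probability bounded below, either $\tau\le T_1$ or at time $T_1$

$$\rho\sqrt T\le w\le4\rho\sqrt T,\qquad w_{S'}\ge\tfrac12c_0\sqrt T\ \ (S'\ne S),\qquad|\psi|\le C\sqrt T.\tag{20}$$

*Step 3: a corrected squared slack.* Start from (20), with $\tau>T_1$. Put

$$\vartheta(t)=1-\frac{t-T_1}{T}-\frac{|\psi(t)-\psi(T_1)|^2}{c_1T}.$$

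Choose $c_1$ so small that the other slacks stay above $c_0\sqrt T/4$ while $\vartheta\ge0$.

Let $\sigma\le3T$ be the first time after $T_1$ at which $t=\tau$, $w=K$, $w=\rho_1\sqrt T$ or $\vartheta=0$. Here $K$ is large, $\rho_1$ is small, and $\rho<\rho_1/4$ is chosen last. The constants in this step and the next do not depend on these three parameters. We work on $[T_1,\sigma]$, where $\kappa(\partial S)=w+\gamma m^T\psi\le C\sqrt T$.

Let $X=m^T\xi/|m|^2$, and let $D=|\xi-X^+m|$ be the distance from $\xi$ to the ray through $m$. For $S'\ne S$, the function $g_{S'}$ is Lipschitz and vanishes on this ray. With (2), this gives

$$cD\le\sum_{S'\ne S}g_{S'}(\xi)\le CD,\qquad|X-g_S(\xi)|\le CD.$$

By (5), for small $\rho_1$,

$$(\xi-X^+m)^T(q+\gamma\xi)\ge H(\xi)-X^+w\ge c\sqrt T\,D.\tag{21}$$

Define

$$\delta=(w\sqrt T)^{-1/2},\qquad\omega=\frac{D^2}{D+\delta},\qquad\chi=\Big(\frac{w}{\sqrt T}\Big)^{1/2}+\frac1w,$$

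$$\Gamma_1=a|\partial S||m|^2\big((X-\delta)^+\big)^2,\qquad\Gamma_2=\frac{D^3}{D+\delta}.$$

Note that $D\le\delta+\omega$ and $w\delta=1/(\delta\sqrt T)\le\chi$. We claim that

$$\begin{aligned}
\mathcal Dw^2&\le2a|\partial S|\,w(X-\delta)^++\gamma^2\varsigma^2+C\sqrt T\omega+C\chi,\\
\mathcal D\Gamma_1&\le-2a|\partial S|\,w(X-\delta)^++ah\varsigma^2+C\sqrt T\omega+C\chi,\\
\mathcal D\Gamma_2&\le-c\sqrt T\omega+C\chi.
\end{aligned}$$

The first line follows from $\dot\kappa(\partial S)\le a|\partial S|X^++CD$.

In the other two lines we may treat $\delta$ as constant, at a cost of $O(1/w)$. This is because $\Gamma_1$ and $\Gamma_2$ have bounded first and second derivatives in $(\xi,\delta)$ for $|\xi|\le B$ and $0<\delta\le1$, while the drift and diffusion coefficients of $\delta$ are $O(1/w)$.

For the second line, $m^Tq=w$ when $g_S(\xi)>0$. Otherwise $m^Tq\ge w-C\sqrt T$ and $(X-\delta)^+\le(CD-\delta)^+\le C\omega$. The Itô term is at most $a|\partial S|\varsigma^2/|m|^2=ah\varsigma^2$.

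For the third line, use (21) and $\partial_D\Gamma_2\ge2\omega$. The Hessian of $\Gamma_2$ in $\xi$ is at most $CD/(D+\delta)\le C\sqrt{\omega/\delta}$. Young's inequality bounds this by a small multiple of $\sqrt T\omega$ plus $C/(\delta\sqrt T)$.

For a large constant $C_2$, the process $Y=w^2+\Gamma_1+C_2\Gamma_2=w^2+O(1)$ therefore satisfies

$$\mathcal DY\le2\gamma^2\varsigma^2+C\chi,\qquad\mathcal QY=4\gamma^2\varsigma^2Y(1+O(\chi)).\tag{22}$$

Here we used $ah\le\gamma^2$.

*Step 4: descent to a bounded slack.* Put $y=Y/T$ and

$$F(Y)=\log(1/y)+y^{1/8}+Y^{-1/4}.$$

On the range considered, $F'<0$, $0\le F\le Cy^{-1/2}$ and $\chi\le C(y^{1/4}+Y^{-1/2})$. By (22), for large $K$ and small $\rho_1$,

$$\mathcal DF(Y)\ge\frac{2\gamma^2\varsigma^2}{Y}\Big(\frac{y^{1/8}}{64}+\frac{Y^{-1/4}}{16}-C\chi\Big)\ge\frac{c\,y^{-7/8}}{T}.$$

We also have $\mathcal QF(Y)\le C/Y$ and $|\mathcal D\vartheta|+\mathcal Q\vartheta\le C/T$. So $Z=\vartheta^5F(Y)$ satisfies

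$$\mathcal DZ\ge T^{-1}\big(c\,\vartheta^5y^{-7/8}-C\vartheta^3y^{-1/2}\big)\ge-C/T,$$

where the last step uses $\vartheta^3y^{-1/2}\le(\vartheta^5y^{-7/8})^{4/7}$. Conditionally on the past up to $T_1$, it follows that $\mathbb EZ(\sigma)\ge2\log(1/\rho)-C$.

If we stop because $\vartheta=0$ or $w=\rho_1\sqrt T$, then $Z(\sigma)\le2\log(1/\rho_1)+2$. In all cases $Z(\sigma)\le\log T+2$. For small enough $\rho$, the probability that $\sigma=\tau$ or $w(\sigma)=K$ is thus at least $1/(\log T+2)$.

*Step 5: a burst.* Suppose that $w(\sigma)=K$, and put $W(u)=m^T(\psi(\sigma+u)-\psi(\sigma))$. If $\tau>\sigma+1$, then $m^Tq\le w\le K+C-\gamma W(u)$ at time $\sigma+u$, for $u\le1$. Integrating (4) gives

$$W(1)+\gamma\int_0^1W(u)\,du\le K+C.$$

The left side is a nondegenerate Gaussian variable independent of the past. Hence $\tau\le\sigma+1\le4T$ with conditional probability bounded below. Steps 2, 4 and 5 together prove (19). ∎

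**Theorem 3.** *Under Assumption 1, suppose that $\gamma^2\ge a\lambda_2$. Let $\phi(t)=W(t)v$, where $W$ is a standard scalar Brownian motion, $Lv=\lambda_2v$ and $|v|=1$. Then, from every initial state, $\limsup_{t\to\infty}|\tilde x(t)|=\infty$ almost surely.*

**Proof.** Substitution shows that $\xi=Xv$ and $\kappa_e=k|b_e^Tv|/\lambda_2$ form a solution whenever

$$dX=(\gamma W-\gamma X-ks)\,dt+dW,\qquad s\in\mathrm{Sgn}(X),\qquad\dot k=a\lambda_2|X|.$$

This scalar system depends on the network only through $a\lambda_2$. It is therefore also the full system for a single edge with adaptation rate $a\lambda_2/2$. For a single edge, the sparsest-cut ratio and the algebraic connectivity both equal $2$, so Theorem 2 shows that $X$ is almost surely unbounded. By Lemma 1, every other solution on the original network stays within bounded distance of this one. ∎

**Remark 2.** By Lemma 3 and (9), $\frac1t\int_0^t|\tilde x|\le t^{-1/2+o(1)}$ for every $\gamma$. The failure therefore consists of increasingly rare bursts of unbounded height. A time-averaged error criterion does not detect it.

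## V. Event-Triggered Robust Dynamic Average Consensus

### A. Event-Triggered Algorithm

As in [1], replace $x$ in the signum and in the adaptive law by the vector $\hat x$ of last broadcast values, with $\mathrm{sgn}(0)=0$. The dynamic trigger of [1] requires bounds that Brownian references do not have. We use a time-dependent tolerance instead, in the manner of [14]. Agent $i$ broadcasts at time zero and whenever

$$|x_i(t)-\hat x_i(t)|=(1+t)^{-\beta}.\tag{23}$$

### B. Convergence Result and Exclusion of Zeno Behavior

**Theorem 4.** *Under Assumptions 1 and 2 with $\beta>1/2$, the trigger (23) is free of Zeno behavior, and the following hold almost surely.*

*(a) Under condition (i) or (ii) of Theorem 1, $|\tilde x(t)|\le t^{-1/2+o(1)}$, and each agent broadcasts at most $T^{1+2\beta+o(1)}$ times in $[0,T]$.*

*(b) If in addition $\Sigma$ has rank $n-1$, this error bound persists when the references are $\phi+\phi^0$, for any locally absolutely continuous $\phi^0$ with $M\phi^0$ and $M\dot\phi^0$ bounded.*

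*(c) If $\beta>3/2$, Theorems 2 and 3 also hold for the event-triggered estimator.*

**Proof.** The measurement error $\varepsilon=x-\hat x$ satisfies $|\varepsilon|\le\sqrt n(1+t)^{-\beta}$. On a bounded interval, Gronwall's inequality bounds $z$, $\kappa$ and $\dot z$. So $x$ is uniformly continuous there, while the tolerance is bounded below. This excludes Zeno behavior.

The event-triggered trajectory is a perturbed solution $(\xi',\kappa')$, with $f=M(\dot\phi^0+\gamma\phi^0)$ in (b) and $f=0$ otherwise. Compare it with a solution of (3) for the reference $\phi$.

Let $\Delta^*(t)=\sup_{u\le t}\Delta(u)$ and $I(t)=1+\int_0^t|\varepsilon|=O(t^{1/2-c})$. As in (9), $\int_0^t|\xi'|\le C(|\kappa'|+I)$. Also $|\kappa'|\le|\kappa|+C\Delta$. Lemma 1 then gives

$$(\Delta^*)^2\le C\,I\,(1+|\kappa|+\Delta^*).$$

By Lemma 3, $\Delta^*(t)\le t^{1/2-c/2+o(1)}$. So (7) passes to the perturbed solution, and Lemma 2(b) gives the error bounds in (a) and (b).

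For the count, $|\kappa'|$ and $|\dot z|$ are at most $T^{1/2+o(1)}$ on $[0,T]$. Fix $\eta>0$. By Gaussian tail bounds and $\beta>1/2$, almost surely for large $T$, the estimate $x_i$ moves by $o(T^{-\beta})$ on every subinterval of length $T^{-2\beta-\eta}$. Inter-event times in $[0,T]$ therefore exceed this length.

For (c), Lemma 3 gives $\int_0^\infty|\varepsilon|(1+|\kappa|)<\infty$. Lemma 1 then yields $(\Delta^*)^2=O(1+\Delta^*)$. The two trajectories stay a bounded distance apart, so unboundedness passes from one to the other. ∎

## VI. Examples

The following values are computed from the theorems, with $a=2$ as in [1].

On a path, $h=n/\lfloor n^2/4\rfloor$ and $\lambda_2=2-2\cos(\pi/n)$. The critical leak rate is asymptotic to $\sqrt{8/n}$ for independent references of equal variance. For the worst covariance it is asymptotic to $\sqrt2\,\pi/n$.

The simulation in [1] uses $\gamma=1$ on a ten-node network whose link $(v_3,v_7)$ is later severed. That link is the sparsest cut. It separates four nodes from six, so $ah=5/6<\gamma^2$. With independent Brownian references of equal variance, the intact network has an almost surely unbounded error. After the link is severed, the two components have $ah=2$ and $ah=12/5$, and each tracks its own average exactly.

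## VII. Conclusion

For Brownian references, the rate at which the estimator of [1] can recover from disruptions while remaining exact is limited by the network. The limit is $\sqrt{ah}$ for independent references of equal variance and $\sqrt{a\lambda_2}$ for the worst covariance, and neither limit is attained. These thresholds belong to this estimator and are not lower bounds for all algorithms.

Two questions remain open. For a given full-rank $\Sigma$ that is not a multiple of $M$, our theorems do not decide the range $a\lambda_2\le\gamma^2<ah$. We have also not analyzed the dynamic trigger of [1] under Brownian references.
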